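\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DP}{\Delta^{\mathrm P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Is Width-Guided UCB Harder to Analyze than\\ Single-objective UCB?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective bandit, rewards are vectors and performance is measured by
Pareto regret. Guan and Xu proved that their width-guided algorithm has Pareto
regret $O(K\log T/g^\dagger)$ over $T$ rounds with $K$ arms, where $g^\dagger$
is the largest objective-wise gap. Their proof uses three lemmas, a six-branch
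case analysis, and a summation of confidence radii over time. We give a simpler
proof for the same algorithm under the same hypotheses. It rests on one
observation: if the two arms with the highest upper confidence bounds have
overlapping intervals, then the \emph{sum} of their gaps is at most the total
length of those intervals. Applying this once per arm, at its last pull, proves
the theorem. The argument also lowers the leading constant from $64$ to $32$
and gives an arm-wise bound that remains logarithmic when $g^\dagger=0$.
\end{abstract}

\section{Introduction}

For bandits with scalar rewards, the analysis of upper confidence bound (UCB)
policies is short. A suboptimal arm is played only while its confidence radius
is at least a constant multiple of its gap, and this limits its number of
pulls~\cite{auer}. In multi-objective bandits~\cite{drugan}, each pull returns
a vector of $d$ rewards, and the learner is charged for the distance from the
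chosen arm to the Pareto front.

Recent work by Guan and Xu~\cite{guan} shows that this charge can be controlled
by the easiest objective, even when the learner does not know which one it is.
Their algorithm runs a race between two arms on every objective, samples from
the widest race, and commits as soon as some race is decided. Their main
theorem~\cite[Theorem~4]{guan} states, in the notation of
Section~\ref{sec:problem}, that if $T\ge K\ge2$ and $g^\dagger>0$, then
\begin{equation}\label{eq:original}
\E[R_T^{\mathrm P}]\le
K\DP_{\max}+64\,\frac{K\log T}{g^\dagger}+2Kd\,\DP_{\max}T^{-2}.
\end{equation}
The bound looks like a scalar one, but its proof is considerably longer. It
treats separately the validity of the commitment, the regret of an exploratory
pull, and a lower bound on the width of the races. It then sums confidence
radii over the exploration phase. We know of no other proof;
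Appendix~\ref{app:related} discusses related work. This raises the question:

\begin{center}
\emph{Can the width-guided algorithm be analyzed as directly as scalar UCB?}
\end{center}

We show that \textbf{one inequality, used at the last pull of each arm, is
enough}. The case distinctions in~\cite{guan} ask which of the two racing arms
was pulled and whether the leader is truly the best arm. Both questions
disappear if we bound the sum of the two arms' gaps. This sum is at least the
Pareto gap of either arm, and it is at least the gap of the objective. In an
undecided race it is at most twice the width, as one sees by adding two
confidence bounds.

We obtain \eqref{eq:original} with $32$ in place of $64$, as a consequence of a
finer arm-wise bound. The only outside result in the proof is Hoeffding's
inequality. Since the algorithm is unchanged, we refer to~\cite{guan} for
experiments.

\section{Problem Formulation}\label{sec:problem}

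We keep the model and notation of~\cite{guan}. Each arm $a\in[K]$ has an
i.i.d.\ sequence of rewards $Y_{a,1},Y_{a,2},\ldots\in[0,1]^d$ with mean
$\mu_a=(\mu_a^{(1)},\dots,\mu_a^{(d)})$, and different arms have independent
sequences. In round $t\le T$ the learner pulls an arm $A_t$. The $n$th pull of
arm $a$ reveals the whole vector $Y_{a,n}$. We write $N_a(t)$ for the number of
pulls of $a$ in the first $t$ rounds.

\subsection{Pareto Optimality and Pareto Regret}

\paragraph{Pareto optimality.}
A vector $x$ \emph{dominates} $y$ if $x\ne y$ and $x^{(j)}\ge y^{(j)}$ for all
$j$. The Pareto set $A^\star$ consists of the arms whose mean is dominated by
no other mean. In particular, an arm that is the unique maximizer of some
objective lies in $A^\star$.

\paragraph{Pareto regret.}
With $\mathbf 1$ the all-ones vector, the Pareto gap and the Pareto
regret~\cite{drugan} are
\[
\DP_a:=\inf\{\epsilon\ge0:\text{no $\mu_b$ dominates }\mu_a+\epsilon\mathbf 1\},
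\qquad
R_T^{\mathrm P}:=\sum_{a=1}^K\DP_a\,N_a(T).
\]
Thus $\DP_a=0$ for $a\in A^\star$. We put $\DP_{\max}:=\max_a\DP_a$.

\subsection{Pareto Gaps and Objective-Wise Gaps}

The gap of arm $a$ on objective $j$ is
$\Delta_a^{(j)}:=\max_x\mu_x^{(j)}-\mu_a^{(j)}\ge0$. Let $g_j$ be the
difference between the largest and second largest of
$\mu_1^{(j)},\dots,\mu_K^{(j)}$, so that $g_j=0$ if the maximum is tied. Let
$g^\dagger:=\max_jg_j$, attained at an objective $j^\dagger$.

For every objective $j$ and any two distinct arms $b,c$,
\begin{equation}\label{eq:pair}
\max\{\DP_b,\ \DP_c,\ g_j\}\le\Delta_b^{(j)}+\Delta_c^{(j)}.
\end{equation}
Indeed, $\DP_a\le\Delta_a^{(j)}$ for every $a$, because for
$\epsilon>\Delta_a^{(j)}$ the vector $\mu_a+\epsilon\mathbf 1$ exceeds every
mean in coordinate $j$. Also, the smaller of $\mu_b^{(j)},\mu_c^{(j)}$ is at
most the second largest mean, so one of the two gaps is at least $g_j$.

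\section{Methodology: Width-Guided UCB}

Algorithm~\ref{alg} restates the policy of Guan and Xu. At a round $t>K$, let
$\widehat\mu_a(t-1)$ be the average of the $N_a(t-1)$ rewards seen from arm
$a$, and set
\[
\beta_a(t):=\sqrt{\frac{2\log T}{N_a(t-1)}},\qquad
\begin{aligned}
U_a^{(j)}(t)&:=\widehat\mu_a^{(j)}(t-1)+\beta_a(t),\\
L_a^{(j)}(t)&:=\widehat\mu_a^{(j)}(t-1)-\beta_a(t).
\end{aligned}
\]
The \emph{leader} $b_j(t)$ maximizes $U_a^{(j)}(t)$ over all arms, and the
\emph{runner-up} $c_j(t)$ maximizes it over $a\ne b_j(t)$. Their race has
\emph{width} $W_j(t):=\beta_{b_j(t)}(t)+\beta_{c_j(t)}(t)$. Objective $j$
\emph{certifies} at round $t$ if
\[
L_{b_j(t)}^{(j)}(t)>U_{c_j(t)}^{(j)}(t).
\]
Ties may be broken by any rule. A round is \emph{non-certifying} if the
algorithm executes its \textbf{else} branch.

\begin{algorithm}[ht]
\caption{Width-Guided First-Certification UCB (Guan and Xu~\cite{guan})}
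\label{alg}
\begin{algorithmic}[1]
\State In rounds $1,\dots,K$, pull every arm once
\For{$t=K+1,\dots,T$}
  \If{some objective $j$ certifies}
    \State commit to $b_j(t)$: pull this arm in all rounds $t,\dots,T$, and stop
  \Else
    \State choose $j_t$ maximizing $W_j(t)$ over $j\in[d]$
    \State pull $A_t$ maximizing $\beta_a(t)$ over $a\in\{b_{j_t}(t),c_{j_t}(t)\}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}

We recall the known lower bound for context and then state the upper bound.
Complete proofs of our statements are in Appendix~\ref{app:proofs}.

\subsection{Lower Bound Analysis}

When a scalar Bernoulli reward is copied into all $d$ coordinates, Pareto
regret equals ordinary regret. Guan and Xu~\cite[Proposition~3]{guan} combine
this with the theorem of Lai and Robbins~\cite{lai} to give instances on which
every uniformly good policy has regret $\Omega(K\log T/g^\dagger)$. That
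reduction is already direct, and we neither change it nor use it.

\subsection{Upper Bound Analysis}

\begin{theorem}[Finite-time Pareto regret]\label{thm}
Let $T\ge K\ge2$. On every instance with rewards in $[0,1]^d$,
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:armwise}
\E[R_T^{\mathrm P}]\le
K\DP_{\max}
+\sum_{a:\,\DP_a>0}\frac{32\,\DP_a\log T}{\max\{\DP_a,g^\dagger\}^2}
+2Kd\,\DP_{\max}T^{-2}.
\end{equation}
In particular, if $g^\dagger>0$, then
\begin{equation}\label{eq:main}
\E[R_T^{\mathrm P}]\le
K\DP_{\max}+32\,\frac{K\log T}{g^\dagger}+2Kd\,\DP_{\max}T^{-2}.
\end{equation}
\end{theorem}

The bound \eqref{eq:main} implies \eqref{eq:original} term by term. Since
$\DP_{\max}$ and $g^\dagger$ are at most $1$, it is $O(K\log T/g^\dagger)$ for
every fixed $d$, with an absolute constant once $T^2\ge d$.

\begin{remark}[Comparison with Pareto UCB1]
When all dominated arms have positive Pareto gap, the bound for Pareto
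UCB1~\cite[Theorem~1]{drugan} has leading term
$\sum_{a\notin A^\star}8\log\bigl(T(d|A^\star|)^{1/4}\bigr)/\DP_a$. The leading
term of \eqref{eq:original} can exceed this by an arbitrary factor when
$g^\dagger$ is small. The sum in \eqref{eq:armwise} is at most four times as
large, even if $g^\dagger=0$, because its $a$th term is at most
$32\log T/\DP_a$.
\end{remark}

\paragraph{Proof Intuition.}
Suppose all confidence intervals are correct, and consider an undecided race
between $b$ and $c$. The gap of $b$ is at most $U_c-L_b$, and the gap of $c$ is
at most $U_b-L_c$. Each bound depends on how the two intervals are positioned,
but their sum is always $2W$. At a non-certifying round every race is
undecided, and none is wider than twice the radius $\beta_a$ of the pulled arm.
So in every race the two gaps add up to at most $4\beta_a$. By \eqref{eq:pair},
\begin{itemize}
\item[$\blacktriangleright$] the race in which $a$ was chosen gives
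  $\DP_a\le4\beta_a$;
\item[$\blacktriangleright$] the race on objective $j^\dagger$ gives
  $g^\dagger\le4\beta_a$.
\end{itemize}
These two estimates come from Lemmas~10 and~11 in~\cite{guan}, whose proofs
have four and two branches respectively. Here they are one inequality at two
values of $j$. Their Lemma~9, on certification, is what the bound $U_c-L_b$
says when it is negative.

Finally, the gap of an arm does not change over time, so it suffices to use the
estimates at the arm's last pull, where they are strongest. This removes the
summation of radii. It also halves the constant, since that summation costs the
factor $2$ in $\sum_{s\le m}s^{-1/2}\le2\sqrt m$.

The guarantee on the committed arm~\cite[Corollary~6]{guan} follows from the
same argument.

\begin{corollary}[Validity of the commitment]\label{cor}
The probability that Algorithm~\ref{alg} commits to an arm outside $A^\star$ is
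at most $2KdT^{-3}$.
\end{corollary}

\appendix

\section{Technical Appendices}

Appendix~\ref{app:related} reviews earlier work, Appendix~\ref{app:theory}
states the one lemma we need, and Appendix~\ref{app:proofs} gives the proofs.

\subsection{Related Work}\label{app:related}

\paragraph{Multi-objective Bandits.}
Pareto regret in the form used here is due to Drugan and Now\'e~\cite{drugan}.
Xu and Klabjan~\cite{xuklabjan} bounded a different notion of Pareto regret by
the regret on any single objective. The algorithm, the parameter $g^\dagger$,
and the bound \eqref{eq:original} are due to Guan and Xu~\cite{guan}. We keep
their concentration step and their observation $\DP_a\le\Delta_a^{(j)}$, and we
prove both again here. Later papers study adversarial rewards~\cite{guanadv},
balanced sampling~\cite{xubal}, and Bayesian regret~\cite{elahi}.

\paragraph{Single-objective Bandits.}
Turning a lower bound on a confidence radius into a bound on the number of
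pulls is the classical UCB argument~\cite{auer}, and doing so at the last pull
is standard. Races between two arms appear in LUCB~\cite{lucb} and in
UGapE~\cite{gabillon}, which pulls the more uncertain arm of the pair. The two
quantities that we add are the UGapE indices $\max_{x\ne a}U_x-L_a$ of the
leader and the runner-up. Our contribution is the observation that their sum
replaces the case analysis in~\cite{guan}.

\paragraph{Pareto Set Identification.}
The closest precedent for \eqref{eq:armwise} is the work of Kone, Kaufmann, and
Richert~\cite{kone} on identifying at most $k$ Pareto-optimal arms. For a
different algorithm, their Theorem~1 bounds the sample complexity through the
maximum of each arm's gap, a tolerance, and a margin common to all arms. They
compare each of these three quantities with the radius of the pulled arm in a
separate lemma.

\subsection{Additional Theoretical Results}\label{app:theory}

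The lemma is deterministic and concerns one objective in one round.

\begin{lemma}[Sum of the two gaps]\label{lem}
Fix a round $t>K$ and an objective $j$, and suppose that
$L_x^{(j)}(t)\le\mu_x^{(j)}\le U_x^{(j)}(t)$ for every arm $x$. If $j$
certifies, then $b_j(t)\in A^\star$. Otherwise,
\[
\Delta_{b_j(t)}^{(j)}+\Delta_{c_j(t)}^{(j)}\le2W_j(t).
\]
\end{lemma}

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma~\ref{lem}}

\begin{proof}
Drop $j$ and $t$ from the notation. Since $U_b\ge U_c$ are the two highest
upper bounds,
\[
\mu_x-\mu_b\le U_c-L_b\quad\text{for all }x\ne b,
\qquad\qquad
\mu_x-\mu_c\le U_b-L_c\quad\text{for all }x.
\]
If the objective certifies, then $U_c-L_b<0$, so $b$ is its unique maximizer
and lies in $A^\star$. Otherwise $U_c-L_b\ge0$, and the first inequality holds
for $x=b$ too. Take $x$ to be a maximizer of the objective and add the two
inequalities:
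\[
\Delta_b+\Delta_c\le(U_b-L_b)+(U_c-L_c)=2W.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm}}

\begin{proof}
\textbf{Confidence event.}
Hoeffding's inequality~\cite{hoeffding} says that the average of $n$ i.i.d.\
$[0,1]$-valued variables is farther than $r>0$ from its mean with probability
at most $2e^{-2nr^2}$. For $r=\sqrt{2\log T/n}$ this is $2T^{-4}$. By a union
bound, the event
\[
\Omega_T:=\Bigl\{\Bigl|\frac1n\sum_{m=1}^nY_{a,m}^{(j)}-\mu_a^{(j)}\Bigr|
\le\sqrt{\frac{2\log T}{n}}\ \text{ for all }a\in[K],\ j\in[d],\ n\in[T]\Bigr\}
\]
fails with probability at most $2KdT^{-3}$. On $\Omega_T$, taking $n=N_a(t-1)$
shows that the hypothesis of Lemma~\ref{lem} holds for all $j$ and all
$K<t\le T$.

\medskip\noindent\textbf{The last pull.}
Work on $\Omega_T$, and let $a$ be an arm with $\DP_a>0$ and $N_a(T)\ge2$. By
Lemma~\ref{lem} the algorithm never commits to $a$, so the last round $t$ in
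which $a$ is pulled is non-certifying. In that round, \eqref{eq:pair},
Lemma~\ref{lem}, and the choices of $j_t$ and $A_t$ give, for every objective
$j$,
\[
\max\{\DP_{b_j},\DP_{c_j},g_j\}
\le\Delta_{b_j}^{(j)}+\Delta_{c_j}^{(j)}
\le2W_j\le2W_{j_t}\le4\beta_a
=\sqrt{\frac{32\log T}{N_a(T)-1}}.
\]
The left side is at least $\DP_a$ for $j=j_t$, and at least $g^\dagger$ for
$j=j^\dagger$. Hence
\begin{equation}\label{eq:count}
N_a(T)\le1+\frac{32\log T}{\max\{\DP_a,g^\dagger\}^2},
\end{equation}
which also holds if $N_a(T)=1$.

\medskip\noindent\textbf{Expected regret.}
Multiplying \eqref{eq:count} by $\DP_a$ and summing over arms with $\DP_a>0$
bounds $R_T^{\mathrm P}$ on $\Omega_T$ by the first two terms of
\eqref{eq:armwise}. Since $R_T^{\mathrm P}\le T\DP_{\max}$ always, the
complement of $\Omega_T$ adds at most $2Kd\,\DP_{\max}T^{-2}$ to the
expectation. This proves \eqref{eq:armwise}, and \eqref{eq:main} follows from
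$\max\{\DP_a,g^\dagger\}^2\ge\DP_a\,g^\dagger$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}

\begin{proof}
By Lemma~\ref{lem}, a commitment to an arm outside $A^\star$ can occur only if
$\Omega_T$ fails, which has probability at most $2KdT^{-3}$.
\end{proof}

\end{document}
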